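# Score Distillation Beyond the Teacher: Optimal Students from Inaccurate Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step generators distilled from diffusion models trained on corrupted data can be far better than their teachers. Existing error bounds do not explain this, because they charge the student for the teacher's score error. We prove that the teacher's approximation and regularization errors cancel when the fake diffusion model is trained with the same class and loss. The bound has dimension-free constants, and it asks only that the class approximate polynomials to a *constant* relative accuracy.

In fixed dimension $m$, a piecewise-constant teacher with $D$ weights has denoising error at least of order $D^{-1/(2m)}$. Its student has denoising error $\exp(-cD^{1/m}\log D)$ and Wasserstein error $O(D^{-1/m})$, and no continuously trained teacher with $D$ weights supports a better Wasserstein rate. With $n$ noisy samples, a teacher of polylogarithmic size yields a minimax-optimal student. The match between the two models is essential. If the fake model is replaced by the student's exact score, the same teacher can make every optimal student collapse onto a null set, with Wasserstein error at least $c/\log^2D$.

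## 1 Introduction

In many imaging problems, generative models must be learned from noisy or incomplete measurements. Restoration Score Distillation (RSD), due to Zhang et al. [1], trains a diffusion teacher on such measurements and distills it into a one-step generator. The student often wins by a wide margin: on noisy CIFAR-10, they report an FID of 4.77 against 12.21 for the teacher. Since the student sees the data only through the teacher, this calls for an explanation.

**Problem Statement.** The data are $n$ independent copies of
$$y=\mathcal A(x)+\sigma\varepsilon,\qquad x\sim p_X,\quad \varepsilon\sim\mathcal N(0,I_m),$$
where $\sigma>0$ and the known operator $\mathcal A$ may be nonlinear or random. We ask how accurate a student can be when its teacher is inaccurate.

**Background and limitations.** Theorems 1–4 of [1] treat linear Gaussian models with exact scores, and leave nonlinear networks and the learned fake score to future work. Their general Theorem 5 bounds the student's error in terms of the teacher's error, the fake model's error, a Poincaré constant and a density ratio. Later analyses also assume an accurate teacher [2] or exact scores [3]. Kornilov et al. [4], working with an unrestricted fake model, remark that the generator inherits the teacher's inaccuracies.

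**Distillation beyond the teacher.** RSD trains the teacher and the fake model with the same architecture, objective and corruption pipeline. Zhang et al. recommend this for stability. We show that it also changes what is estimated: the generator seeks a distribution *on which training would have returned this teacher*. The data distribution is one, however biased the teacher is. The difficulty is to prove that every other such distribution is close to it.

**Contributions.**

- **A guarantee without teacher accuracy.** Theorem 1 bounds the student's error using the teacher's suboptimality *within its own class*. Neither model's distance to a true score appears.
- **Optimal rates.** Theorems 2 and 3 determine the best student obtainable from a teacher with $D$ weights. Distillation attains it and improves exponentially on the teacher.
- **Exact fake scores can cause collapse.** Theorem 4 shows that the idealized reverse Fisher loss can be exponentially worse than the loss with a matched fake model.

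## 2 Background

### 2.1 Diffusion Models for Corruptions

Let $P$ be the law of the noiseless measurement $z=\mathcal A(x)$ under $p_X$, and let $Q$ be its law under the generator. Write $\gamma_t$ for the density of $\mathcal N(0,tI_m)$ and $P_t=P*\gamma_t$. The exact denoiser is $f_P(y,t)=\mathbb E[z\mid z+\sqrt t\,\varepsilon=y]$, which is equivalent to the score by Tweedie's formula.

A *schedule* is a finite set of variances $t>\sigma^2$ with weights $\omega_t>0$ summing to one. For a class $\mathcal F$ of denoisers and a penalty $\Omega\ge0$, define
$$\mathcal R_P(f)=\sum_t\omega_t\,\mathbb E_{z\sim P}|f(z+\sqrt t\,\varepsilon,t)-z|^2+\Omega(f),\qquad \operatorname{err}(f)^2=\sum_t\omega_t\,\mathbb E_{P_t}|f-f_P|^2 .$$
All risks are assumed finite.

This risk can be minimized from noisy data [5]. With independent standard Gaussian $\varepsilon'$, put
$$y_t=y+\sqrt{t-\sigma^2}\,\varepsilon',\qquad \hat z=\frac{ty-\sigma^2y_t}{t-\sigma^2}.\tag{1}$$
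Then $\hat z-z$ is a centered Gaussian independent of $(z,y_t)$. Regressing $\hat z$ on $y_t$ therefore has risk $\mathcal R_P$ plus a constant. Up to time weights, this is the noisy pretraining loss of RSD.

### 2.2 Score Distillation

Given a teacher $f_\phi\in\mathcal F$, the *matched distillation loss* is
$$J(Q)=\mathcal R_Q(f_\phi)-\inf_{f_\psi\in\mathcal F}\mathcal R_Q(f_\psi).\tag{2}$$
When $\mathcal F$ is a linear space and $\Omega=0$, it equals $\sum_t\omega_t\mathbb E_{Q_t}|f_\phi-f_\psi|^2$ for the fully trained fake model $f_\psi$. This is exactly the RSD loss [1, Eq. 5]. For a general class, freezing $f_\psi$ in (2) gives, up to constants, the generator loss of Score identity Distillation [6] with $\alpha=1/2$. The min–max form (2) is due to [7, 4].

The *idealized loss* uses the student's exact denoiser:
$$J_\infty(Q)=\sum_t\omega_t\,\mathbb E_{Q_t}|f_\phi-f_Q|^2 .$$
At the truth, $J_\infty(P)=\operatorname{err}(f_\phi)^2$ is the teacher's whole error. In contrast, $J(P)$ contains only its sampling and optimization error.

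### 2.3 Estimation Through an Auxiliary Model

Fitting one misspecified model to both real and simulated data is the idea of indirect inference [8, 9]. That literature mainly treats finite-dimensional simulators, with identification assumed or obtained from sieves [10] or generic features [11]. Restricted GAN discriminators play a related role [12]. Here the student is nonparametric, and the equations being matched depend on a possibly very wrong teacher.

Our stability proof adapts level-set estimates for noncoercive elliptic equations [13] and Schatz's argument for Galerkin methods [14]. We use moment comparison as in [15]. The collapse proof uses analyticity of a first variation, as in [16, 17].

## 3 Distillation with a Matched Fake Model

### 3.1 A Guarantee Without Teacher Accuracy

**Assumption 1 (Bounded measurements).** Data and generated samples lie in a set $\mathcal X$ on which $|\mathcal A(x)|\le R$ almost surely. Thus $P$ and $Q$ are supported in the closed ball $B_R$.

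**Assumption 2 (Coarse resolution).** At one level $\tau$ of the schedule, $|f_\phi(\cdot,\tau)|\le M$ for some $M\ge R$. For every polynomial vector field $w$ of degree less than $k$ with $\|w\|_{L^2(\gamma_\tau)}=1$, there is a field $v$ such that:

1. $\|v-w\|_{L^2(\gamma_\tau)}\le\eta$ and $\|v\|_{L^4(\gamma_\tau)}^2\le\Lambda$.
2. For every $s\in\mathbb R$, adding $sv$ to the teacher at level $\tau$ gives some $f^s\in\mathcal F$, and $\Omega(f^s)+\Omega(f^{-s})-2\Omega(f_\phi)\le\omega_\tau\Lambda s^2$.

We measure error by
$$d_\tau(P,Q)=\Big(\int\frac{(P_\tau-Q_\tau)^2}{\gamma_\tau}\Big)^{1/2}\ \ge\ 2\,\mathrm{TV}(P_\tau,Q_\tau).$$
Lemma 2 converts this into Wasserstein and denoising error.

**Theorem 1 (Bias cancellation).** *Let $K=\exp\big(C(1+M/\sqrt\tau)^4\big)$, where $C$ is a sufficiently large absolute constant. Under Assumptions 1 and 2 with $\eta\le1/K$ and $k\ge K$, all $P$ and $Q$ satisfy*
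$$d_\tau(P,Q)\le K\left(\sqrt{\frac{\Lambda\,\big(J(P)+J(Q)\big)}{\omega_\tau\tau}}+\frac{(R^2/\tau)^{k/2}}{\sqrt{k!}}\right).\tag{3}$$
*If $\tau\ge16M^2$, then $\eta\le1/3$ and $k\ge1$ suffice, and (3) holds with $K=10$.*

**Discussion.** The approximation error $\eta$ is absent from (3). It only has to fall below a threshold that depends on neither the dimension nor the desired precision. The class and penalty may be nonconvex, and the teacher need not be the denoiser of any distribution.

The theorem applies to fully trained networks, with no dependence on the ambient dimension.

**Corollary 1 (ReLU teachers).** *Take the schedule $\{\tau\}$ and $\Omega=0$. Let $f_\phi$ be a ReLU network with at least two hidden layers, bounded by $M\ge R$. Let $\mathcal F$ consist of all networks whose hidden layers are wider by $\lceil Ck^{2r}\rceil$ units. Suppose Assumption 1 holds and each of $P,Q$ is supported on some $r$-dimensional subspace. Then, for $k\ge C$,*
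$$d_\tau(P,Q)\le C^k\Big(\sqrt{J(P)+J(Q)}+k^{-k/2}\Big),$$
*where $C$ depends only on $r,M,\tau$.*

Here $J(P)$ is the gain from adding a few units, so the student's error follows the *slope* of the teacher's scaling law. For example, suppose the optimal teachers of width $N$ are bounded by $M$ and have squared error $cN^{-a}$. Then $J(P)=O(k^{2r}N^{-a-1})$. Taking $k^k=N^{a+1+o(1)}$ and using Lemma 2, any such student with $J(Q)\le J(P)$ has squared error at most $N^{-a-1+o(1)}$.

### 3.2 Optimal Students from Small Teachers

From now on, constants may depend on $m,R,\sigma$, the schedule and a fixed ridge parameter $\lambda\ge0$.

**Grid teachers.** Put $h=c_0/\sqrt k$. At each level $t$, tile $\mathbb R^m$ by cubes of side $h\sqrt t$, one of them centered at the origin. Keep those meeting the ball of radius $C_0\sqrt{kt}$, and merge the rest into one cell. The constants $c_0,C_0$ are fixed in Appendix B.2.

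We call this the *plain grid*. The *split grid* also cuts the central cube of the lowest level along $y_1=0$. For either grid, $\mathcal F$ consists of the denoisers taking a constant value $a_I$ on each cell $I$, and $\Omega=\lambda\sum_I|a_I|^2$. There are $D\asymp k^m$ weights.

The teacher minimizes the penalized empirical regression loss from (1), and each $a_I$ is then projected onto $B_R$. Empty cells receive the value zero. For $n=\infty$, the teacher minimizes $\mathcal R_P$.

**Algorithm 1 (Alternating distillation).** Let $Z_x$ be the law of $\mathcal A(x)$, and set $f_0=0$. For $j=1,\dots,L$:

1. *Generator step.* Choose $x_j\in\mathcal X$ minimizing $\mathcal R_{Z_x}(f_\phi)-\mathcal R_{Z_x}(f_{j-1})$ to within $k^{-k}/2$.
2. *Fake step.* Let $f_j$ minimize $\sum_{i\le j}\mathcal R_{Z_{x_i}}$ over $\mathcal F$.

Return the generator that samples uniformly from $x_1,\dots,x_L$.

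**Theorem 2 (Exponential improvement).** *Under Assumption 1, use either grid with $k\ge C$ and $k^k\le n\le\infty$. Every student with $J(Q)\le J(P)+k^{-k}$ satisfies*
$$\mathbb E\,W_1(Q,P)\le\frac Ck,\qquad \mathbb E\big[\mathrm{TV}(Q_{\sigma^2},P_{\sigma^2})+\operatorname{err}(f_Q)\big]\le C^kk^{-k/2}.$$
*Algorithm 1 finds such a student in $k^{k+O(1)}$ rounds. In contrast, unless $P$ is a point mass, $\operatorname{err}(f_\phi)\ge c_P/\sqrt k$ for all large $k$.*

**Theorem 3 (Optimality).** *Let $D\ge2$. Let $\phi$ be any map from laws on $B_R$ to $\mathbb R^D$ that is continuous in total variation. There are $P,P'$ with $\phi(P)=\phi(P')$ and*
$$W_1(P,P')\ge cD^{-1/m},\qquad \mathrm{TV}(P_{\sigma^2},P'_{\sigma^2})\ge\exp(-CD^{1/m}\log D).$$

**Discussion.** A procedure that sees only the weights $\phi(P)$ cannot tell these two laws apart. Hence the Wasserstein rate and the order of the total variation exponent in Theorem 2 are optimal over all continuously trained architectures and all ways of using them.

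Now take the largest $k$ with $k^k\le n$. The teacher has $O((\log n/\log\log n)^m)$ weights, and
$$\operatorname{err}(f_\phi)\gtrsim\sqrt{\frac{\log\log n}{\log n}},\qquad \mathbb E\operatorname{err}(f_Q)\le n^{-1/2+o(1)},\qquad \mathbb E\,W_1(Q,P)\lesssim\frac{\log\log n}{\log n}.$$
The last rate is minimax optimal among all estimators given the raw data. This lower bound is known [15], and we recall its proof in Appendix B.3. The same rates hold for fixed $\lambda>0$, although the population teacher then tends uniformly to zero as $k\to\infty$.

If $\mathcal A$ has a Lipschitz left inverse, the Wasserstein bound transfers to $p_X$. It also transfers for masks that keep each coordinate independently with probability $\pi>0$. Indeed, masking acts on test functions as $\prod_i(\pi+(1-\pi)S_i)$, where $S_i$ sets coordinate $i$ to zero. Its inverse $\prod_i\pi^{-1}(1-(1-\pi)S_i)$ is bounded in Lipschitz norm. For a general operator, only $P$ is identifiable.

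### 3.3 Why Must the Fake Model Match?

One might expect an exact fake score to help further. It can instead destroy the gain.

**Theorem 4 (Collapse under the exact score).** *Let $\mathcal A$ be the identity, $\mathcal X=B_R$, $\lambda=0$ and $n=\infty$. Let $P$ be any law on $B_R$ with a bounded density, and let students range over all laws on $B_R$. For every sufficiently large $k$, at least one of the two grids has both of the following properties.*

1. *Every minimizer of $J$ satisfies $W_1(Q,P)\le CD^{-1/m}$.*
2. *Every minimizer of $J_\infty$ is supported on a Lebesgue-null set and satisfies $W_1(Q,P)\ge c_P/\log^2D$.*

**Discussion.** The teacher is the same in both parts. It is unregularized, has infinite data, and the student is unrestricted. With an exact fake score, the student is penalized for generating where the teacher approximates poorly, and deconvolution amplifies this small penalty into gaps in the support. A matched fake model makes the same approximation error, which removes the penalty.

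## 4 Conclusion

A diffusion model can be a poor denoiser and still determine its training distribution very precisely. Distillation with a matched fake model extracts this information at the optimal rate. This gives a mechanism for students to outperform their teachers that needs neither mode seeking nor a restricted generator.

## Appendix A: Discussions and Limitations

**Optimization.** The fake model is trained to optimality on the student's distribution, and Algorithm 1 uses a global search in its generator step. We do not analyze gradient training of neural generators, including the choice $\alpha=1.2$ used in [1].

**Scope.** Theorem 1 requires bounded measurements, a bounded teacher, and one noise level that can be adjusted separately. Theorems 2–4 concern fixed dimension. Theorem 4 concerns grid teachers and does not assert collapse for every architecture. We have not measured how much of the FID gain in [1] comes from this mechanism.

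## Appendix B: Proofs

Dividing lengths by $\sqrt t$ and the penalty by $t$ normalizes any chosen level $t$ to one. Write $\gamma=\gamma_1$. Norms and inner products are in $L^2(\gamma)$, and $\|\cdot\|_p$ is the $L^p(\gamma)$ norm.

Let $u=\sum_ju_j$ be the Hermite decomposition. We use these standard facts [18]:

- The $\nabla u_j$ are orthogonal and $\|\nabla u_j\|^2=j\|u_j\|^2$. In particular, $\operatorname{Var}u\le\|\nabla u\|^2$.
- If $\|u\|=1$, then $\int u^2\log u^2\,d\gamma\le2\|\nabla u\|^2$ (log-Sobolev).
- $\|u\|_4^2\le\sum_j3^j\|u_j\|^2$, also for vector fields (hypercontractivity).

Set
$$\rho_P(y)=\frac{P_1(y)}{\gamma(y)}=\int e^{z\cdot y-|z|^2/2}\,dP(z),\qquad g=\rho_P-\rho_Q,\qquad \Delta_j=\int z^{\otimes j}\,d(P-Q).$$
Then $\nabla\rho_P=\rho_Pf_P(\cdot,1)$, $\|\rho_P\|\le e^{R^2/2}$, and $g$ has mean zero. The Hermite generating function gives
$$\|g_j\|^2=\frac{|\Delta_j|^2}{j!},\qquad d_s(P,Q)^2=\sum_{j\ge1}\frac{|\Delta_j|^2}{j!\,s^j},\qquad|\Delta_j|\le2R^j.\tag{4}$$

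### B.1 Proof of Theorem 1

Let $\Pi_\infty$ be the orthogonal projection onto the closed space $\{\nabla u:u\in H^1(\gamma)\}$. The first lemma shows that no bounded teacher can hide a nonzero difference of densities.

**Lemma 1.** *Let $f$ be a measurable field with $|f|\le M$. Every mean-zero $g\in H^1(\gamma)$ satisfies*
$$\|g\|\le K_0\|\Pi_\infty(\nabla g-fg)\|,\qquad K_0=e^{C(1+M)^4},$$
*with $C$ absolute. If $M\le1/4$, one can take $K_0=4/3$.*

*Proof.* Normalize $\|g\|=1$ and let $\delta=\|\Pi_\infty(\nabla g-fg)\|$. Then $1\le\|\nabla g\|\le M+\delta$, which proves the last claim. For the first, we may assume $M\ge1$ and $\delta\le1$.

Jensen's inequality under $g^2d\gamma$ and the log-Sobolev inequality give
$$\|g\|_1\ge\exp\Big(-\int g^2\log|g|\,d\gamma\Big)\ge e^{-(M+1)^2}=:4\beta .$$
Replacing $g$ by $-g$ if necessary, assume $\gamma(g>0)\le1/2$. Put $\mu(a)=\gamma(g>a)$. Since $2\beta\le\int g_+\,d\gamma\le\beta+\sqrt{\mu(\beta)}$, we have $\mu(\beta)\ge\beta^2$.

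For $0<a\le\beta/2$, let $u=\min\{(g-a)_+,a\}$, so that $\nabla u=\nabla g\,\mathbf 1_{a<g<2a}$. From $\|\nabla u\|^2=\langle\nabla g-fg,\nabla u\rangle+\langle fg,\nabla u\rangle$ we obtain
$$\|\nabla u\|\le\delta+2aM\sqrt{\mu(a)-\mu(2a)} .$$
The function $u$ vanishes on a set of measure at least $1/2$, so $\|u\|^2\le2\operatorname{Var}u$. Therefore
$$a^2\mu(2a)\le2\|\nabla u\|^2\le4\delta^2+16a^2M^2\big(\mu(a)-\mu(2a)\big).$$
If $\delta\le a\beta/3$, then $4\delta^2\le a^2\mu(2a)/2$, and hence $\mu(a)\ge(1+\frac1{32M^2})\mu(2a)$.

If $\delta\le\beta^22^{-N}/3$, this applies to $a=\beta/2,\dots,\beta2^{-N}$ and gives $1\ge\beta^2(1+\frac1{32M^2})^N$. That is false for $N=\lceil CM^4\rceil$. Thus $\delta\ge e^{-C'M^4}$. ∎

We now prove the theorem in three steps. Normalize $\tau=1$, and enlarge $M$ if necessary so that $M\ge1/4$. Put $f=f_\phi(\cdot,1)$ and $E=\nabla g-fg$. By (4),
$$T:=\|\nabla g_{>k}\|\le2Re^{R^2/2}\,R^k/\sqrt{k!}.\tag{5}$$

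**Cancellation of the bias.** Take $v$ as in Assumption 2. We have
$$\mathbb E_P[(z-f)\cdot v]=\langle\nabla\rho_P-f\rho_P,v\rangle,\qquad \mathbb E_{P_1}|v|^2\le\|\rho_P\|\,\|v\|_4^2\le e^{R^2/2}\Lambda,$$
and likewise for $Q$. Use $f^s$ as a competitor in $J(P)$ and $f^{-s}$ in $J(Q)$. Adding the two inequalities gives
$$J(P)+J(Q)\ge\omega_\tau\big(2s\langle E,v\rangle-3e^{R^2/2}\Lambda s^2\big).$$
Optimizing over $s$,
$$|\langle E,v\rangle|\le\delta:=\sqrt{3e^{R^2/2}\Lambda\,(J(P)+J(Q))/\omega_\tau}.$$

**Reduction to polynomial tests.** Let $\Pi$ project onto gradients of polynomials of degree at most $k$. If $\Pi E\ne0$, choosing $w=\Pi E/\|\Pi E\|$ gives $\|\Pi E\|\le\delta+\eta\|E\|$. Also $E-\Pi E=\nabla g_{>k}-(1-\Pi)(fg)$, so $\|E\|\le\|\Pi E\|+T+M\|g\|$. Since $\eta\le1/2$, in all cases
$$\|\Pi E\|\le2\delta+2\eta\,(T+M\|g\|).\tag{6}$$

**Absorption.** Write $\Pi_\infty(fg)=\nabla u$, so that $\|\nabla u\|\le M\|g\|$. Set $\tilde g=g_{\le k}+u_{>k}$. This function has mean zero, and
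$$\|\tilde g-g\|\le\frac{T+M\|g\|}{\sqrt{k+1}},\qquad \Pi_\infty(\nabla\tilde g-f\tilde g)=\Pi E-\Pi_\infty\big(f(\tilde g-g)\big).$$
Apply Lemma 1 to $\tilde g$ and use (6):
$$\|g\|\le2K_0\delta+\kappa\,(T+M\|g\|),\qquad\kappa=2\eta K_0+\frac{K_0M+1}{\sqrt{k+1}} .$$
The conditions on $\eta$ and $k$ ensure $\kappa M\le1/2$, and hence $\kappa\le2$. Thus $\|g\|\le4K_0\delta+4T$, which with (5) proves (3).

In the large-noise case, $M=1/4$ and $K_0=4/3$. Then $\eta\le1/3$ and $k\ge1$ give $\kappa<2$, and both constants in the final bound are below 10. ∎

### B.2 Proofs of Corollary 1 and Theorem 2

**Lemma 2.** *Write $d_s=d_s(P,Q)$. For $s,\tau>0$ and $k\ge1$:*

*(a) $d_s\le C^k(d_\tau+k^{-k/2})$.*

*(b) $\|f_Q(\cdot,s)-f_P(\cdot,s)\|_{L^2(P_s)}\le Cd_{s/4}$.*

*(c) $W_1(P,Q)\le C/k+C^kk^{k/2}d_s$.*

*(d) $d_s^3\le C\,\mathrm{TV}(P_s,Q_s)$.*

*The constants depend on $R,s,\tau$, and in (c) also on $m$.*

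*Proof.* For (a), split the series (4) at $j=k$. For the other parts, normalize $s=1$.

(b) We have $f_P-f_Q=(\nabla g-f_Qg)/\rho_P$, so the squared error is at most $\|\nabla g-f_Qg\|_4^2\,\|1/\rho_P\|$. Jensen's inequality gives $\rho_P(y)\ge e^{y\cdot\mathbb E_Pz-R^2/2}$, so $\|1/\rho_P\|\le C$. Finally $|f_Q|\le R$, and hypercontractivity with $j3^{j-1}\le4^j$ bounds both $\|g\|_4$ and $\|\nabla g\|_4$ by $d_{1/4}$.

(c) By Jackson's theorem, a 1-Lipschitz function vanishing at zero is within $C/k$ on $[-R,R]^m$ of a polynomial of degree at most $k$. This polynomial is bounded by $C$ on the cube, so its coefficients have total magnitude at most $C^k$. By (4), moments of degree at most $k$ differ by at most $\sqrt{k!}\,d_1$. Apply Kantorovich duality.

(d) Hölder's inequality gives $\|g\|^3\le\|g\|_1\|g\|_4^2$, and $\|g\|_4\le d_{1/3}\le C$. ∎

**Lemma 3.** *For each $\eta\in(0,1)$ there are $c_0,C_0$, depending only on $m$ and $\eta$, such that both grids satisfy items 1 and 2 of Assumption 2 with $\Lambda\le C^k$.*

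*Proof.* Normalize $\tau=1$. Let $v$ be the Lebesgue average of $w$ on each retained cube, and zero elsewhere. The squared error outside the cubes is at most
$$\|w\|_4^2\,\gamma\big(|y|>C_0\sqrt k\big)^{1/2}\le3^k\,2^{m/4}e^{-C_0^2k/8}.$$
Choose $C_0$ so that this is at most $\eta^2/2$ for all $k\ge1$.

Next choose $c_0\le\eta/2$ so small that $\gamma$ varies by a factor at most 2 on each retained cube. This is possible because $h\cdot C_0\sqrt k=c_0C_0$. The Poincaré inequality on cubes bounds the remaining squared error by $2h^2\|\nabla w\|^2\le2h^2k\le\eta^2/2$.

Jensen's inequality gives $\|v\|_4^4\le2\|w\|_4^4\le2\cdot9^k$. Each bounded cell has Gaussian mass at least $C^{-k}$, so $\sum_I|v_I|^2\le C^k$. The second difference of the penalty is $2\lambda s^2\sum_I|v_I|^2$. ∎

We fix the grids by taking $\tau$ to be the lowest level, $M=R$ and $\eta=1/K$.

*Proof of Corollary 1.* Normalize $\tau=1$. Let $V$ be the span of the two supports, so $\dim V\le2r$. The functions $\rho_P,\rho_Q$ depend only on the projection $y_V$. For test fields $v:V\to V$, the quantity $\langle E,v\rangle$ is unchanged if $f$ is replaced by the Gaussian conditional expectation of its $V$-component given $y_V$. This field is still bounded by $M$. The proof of Theorem 1 therefore runs inside $V$.

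Lemma 3, with accuracy $\eta/2$, supplies test fields built from $O(k^{2r})$ cube indicators in $V$. The indicator of $\prod_i[a_i,b_i]$ is the $L^4(\gamma)$ limit, as $B\to\infty$, of
$$\Big(1-B\sum_i\big[(y_i-b_i)_++(a_i-y_i)_+\big]\Big)_+ .$$
This network uses at most $4r$ units in the first hidden layer and one in each later hidden layer. Placing these networks beside the teacher realizes $f_\phi+sv$ with accuracy $\eta$ and $\Lambda\le C^k$. ∎

*Proof of Theorem 2.* For a cell $I$ at level $t$, put $w_I=\omega_tP_t(I)+\lambda$. Then
$$\mathcal R_P(f)=\sum_Iw_I|a_I-a_I^*|^2+\text{const},\qquad a_I^*=\frac{\omega_t\,\mathbb E[z\mathbf 1_I(y_t)]}{w_I}\in B_R.\tag{7}$$

**Sampling error.** Let $\hat w_I,\hat a_I$ be the empirical versions before projection. The vector $\hat w_I(\hat a_I-a_I^*)$ is the sample average of the centered variable $\omega_t(\hat z-a_I^*)\mathbf 1_I(y_t)-\lambda a_I^*$. Its second moment is at most $Cw_I/n$. Projection only decreases the distance to $a_I^*$, so the event $\hat w_I\ge w_I/2$ contributes at most $C/n$ to the expected excess risk of this cell.

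By Chebyshev's inequality, the complementary event has probability at most $4/(nw_I)$. On it the excess risk is at most $4R^2w_I$. Summing over cells gives $\mathbb EJ(P)\le CD/n$.

**Student error.** Theorem 1 and Lemma 3 now give $\mathbb Ed_\tau\le C^kk^{-k/2}$. Lemma 2(a,b) gives the total variation and denoising bounds. Lemma 2(c), with $\lfloor k/2\rfloor$ in place of $k$, gives
$$\mathbb EW_1\le C/k+C^kk^{-k/4}\le C'/k.$$

**Algorithm.** We use the standard follow-the-leader argument. As in (7), write
$$\ell_j:=\mathcal R_{Z_{x_j}}=\sum_Iw_{jI}|a_I-b_{jI}|^2+\text{const},$$
where $0<w_{jI}\le\bar w:=1+\lambda$ and $|b_{jI}|\le R$. Let $S_{jI}=\sum_{i\le j}w_{iI}$. The values $a_{jI}$ of $f_j$ are weighted averages of the $b_{iI}$, so they lie in $B_R$. Completing the square in each round gives
$$\sum_j\ell_j(f_{j-1})-\min_{\mathcal F}\sum_j\ell_j=\sum_{j,I}\frac{w_{jI}^2}{S_{jI}}|a_{j-1,I}-b_{jI}|^2\le8R^2\bar w\sum_{j,I}\frac{w_{jI}}{\bar w+S_{jI}}\le CD\log(1+L).$$
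Averaging the generator's objective over $x\sim p_X$ shows that $\ell_j(f_\phi)-\ell_j(f_{j-1})\le J(P)+k^{-k}/2$. The output therefore satisfies
$$J(Q)\le J(P)+k^{-k}/2+CD\log(1+L)/L,$$
and $L=k^{k+O(1)}$ suffices.

**Teacher error.** If $P$ is not a point mass, then $\nabla f_P(0,\tau)=\operatorname{Cov}(z\mid y_\tau=0)/\tau\ne0$. By Taylor expansion, any constant approximation to $f_P$ has squared error at least $c_Ph^{m+2}$ on each cube in a fixed neighborhood of zero, once $h$ is small. At least $c_Ph^{-m}$ of these cubes are cells. Hence $\operatorname{err}(f_\phi)\ge c_Ph$. ∎

### B.3 Proof of Theorem 3

We use the antipodal argument for nonlinear widths [19]. Choose $D+2$ points in $B_R$ at mutual distance at least $cD^{-1/m}$. The signed measures $\nu$ on them for which both $\nu_+$ and $\nu_-$ have mass one form the sphere of a $(D+1)$-dimensional normed space. The map $\nu\mapsto\phi(\nu_+)$ is continuous. By the Borsuk–Ulam theorem, $\phi(\nu_+)=\phi(\nu_-)$ for some $\nu$.

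These two laws have disjoint supports, so $W_1(\nu_+,\nu_-)\ge cD^{-1/m}$. Lemma 2(c) with $k=\lceil C'D^{1/m}\rceil$ gives $d_{\sigma^2}\ge\exp(-CD^{1/m}\log D)$. Lemma 2(d) finishes the proof. ∎

**The known lower bound in $n$.** Let $P$ be uniform on a diameter of $B_R$, and let $P'$ be its $\ell$-point Gauss quadrature. Their moments agree through degree $2\ell-1$, while $W_1(P,P')\ge c/\ell$. Since $P$ is centered, $P_{\sigma^2}\ge c\gamma_{\sigma^2}$. Thus (4) gives $\chi^2(P'_{\sigma^2}\|P_{\sigma^2})\le C^\ell/(2\ell)!$. This is at most $1/n$ for $\ell=\lceil C\log n/\log\log n\rceil$, and Le Cam's two-point bound applies.

### B.4 Proof of Theorem 4

We use two published facts about a nonzero real polynomial $H$ of degree at most $\ell$ on $\mathbb R^m$.

**Lemma 4 ([20]).** *If $S\subset B_R$ has positive volume $|S|$, then $\sup_{B_R}|H|\le(4m|B_R|/|S|)^\ell\sup_S|H|$.*

**Lemma 5 ([21]).** *The $b$-neighborhood of $\{H=0\}\cap B_R$ has volume at most $C_m\sum_{j=1}^m(\ell b)^jR^{m-j}$.*

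Part 1 of the theorem follows from Theorem 2. For part 2, normalize the lowest level to one, and let constants depend on $P$. We show that every minimizer lives on the zero set of an entire function, that this function is large at one complex point, and that its zero set is therefore thin.

**First variation.** For $|f|\le R$ and $x\in\mathbb C^m$, define, with bilinear dot products,
$$\Psi_f^t(x)=\int\big(f\cdot f-2x\cdot f\big)(y,t)\,\gamma_t(y-x)\,dy,\qquad\Psi_f=\sum_t\omega_t\Psi_f^t .$$
These functions are entire, and
$$|\Psi_f^t(x)|\le C(1+|x|)\,e^{|\operatorname{Im}x|^2/(2t)}.\tag{8}$$
We have $J_\infty(Q)=\max_{|f|\le R}\int(\Psi_{f_\phi}-\Psi_f)\,dQ$, with the maximum at $f_Q$. So $J_\infty$ is weakly lower semicontinuous and has minimizers. Let $Q$ be any one of them.

For $x\in B_R$ and $Q^s=(1-s)Q+s\delta_x$,
$$J_\infty(Q)\le J_\infty(Q^s)\le(1-s)J_\infty(Q)+s\big(\Psi_{f_\phi}-\Psi_{f_{Q^s}}\big)(x).$$
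Rearrange, divide by $s$, and let $s\downarrow0$. By dominated convergence,
$$F:=\Psi_{f_\phi}-\Psi_{f_Q}-J_\infty(Q)\ge0\quad\text{on }B_R.$$
Since $\int F\,dQ=0$, the function $F$ vanishes on $\operatorname{supp}Q$.

**Exact denoisers have little high-frequency content.** Put $\xi=(m+3)R\log(1/h)$ and $x_*=i\xi e_1$. Then
$$e^{-\xi^2/2}\,\Psi_f^1(x_*)=\int\big(f\cdot f-2i\xi\,e_1\cdot f\big)\,e^{i\xi y_1}\gamma(y)\,dy.\tag{9}$$
For $|\theta|\le1/R$, we have $\operatorname{Re}\rho_Q(y+i\theta e_1)\ge\cos(1)\rho_Q(y)$. Hence $f_Q=\nabla\rho_Q/\rho_Q$ is holomorphic in $y_1$ and bounded by $2R$ on this strip. Shifting the contour to $\operatorname{Im}y_1=1/R$ gives, uniformly in $Q$,
$$e^{-\xi^2/2}\,|\Psi^1_{f_Q}(x_*)|\le C\xi e^{-\xi/R}=C\xi h^{m+3}.\tag{10}$$
By (8), the levels $t>1$ and the constant $J_\infty(Q)\le4R^2$ contribute at most $C\xi e^{-c\xi^2}$ to $e^{-\xi^2/2}|F(x_*)|$. This is below $h^{m+3}$ for large $k$.

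**One of the teachers has more.** Let $f$ and $\tilde f$ be the plain and split teachers at level one. They differ only on the central cube $I$, where $f$ equals a constant $a\in B_R$. Their values are the $P_1$-averages of $f_P$ over $I$ and over its halves $I_\pm$.

The density $P_1$ is smooth and positive, so the centroids of these cells are $O(h^2)$ and $\pm he_1/4+O(h^2)$. Let $\Sigma=\nabla f_P(0,1)$, which is a posterior covariance with $\Sigma_{11}>0$. The difference $u=\tilde f-f$ then satisfies
$$u=\pm\tfrac h4\Sigma e_1+O(h^2)\ \text{ on }I_\pm,\qquad\int_Iu\,dP_1=0 .$$
For large $k$ we have $\xi^2h\le1$, so on $I$,
$$\frac{e^{i\xi y_1}}{\rho_P(y)}=\frac{1+i\xi y_1}{\rho_P(0)}+O(h).$$
Substituting into (9),
$$\begin{aligned}e^{-\xi^2/2}\big(\Psi^1_{\tilde f}-\Psi^1_f\big)(x_*)&=\int_I\big(|u|^2+2(a-i\xi e_1)\cdot u\big)\frac{e^{i\xi y_1}}{\rho_P}\,dP_1\\&=\frac{2\xi^2}{\rho_P(0)}\int_Iy_1\,(e_1\cdot u)\,dP_1+O(\xi h^{m+2}).\end{aligned}$$
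The last integral is at least $ch^{m+2}$. So for at least one of the two teachers, (9) has modulus at least $c\xi^2h^{m+2}$. This choice does not depend on $Q$. Together with (10), it gives for large $k$
$$|F(x_*)|\ge h^{m+2}e^{\xi^2/2}\ge1 .$$
In particular $F\not\equiv0$, so $\operatorname{supp}Q$ is Lebesgue-null.

**The support has large gaps.** By (8), $|F(x)|\le Ce^{|x|^2}$. Cauchy's estimate bounds the degree-$j$ homogeneous part of $F$ by $C(2e|x|^2/j)^{j/2}$. Let $H$ be the Taylor polynomial of degree $\ell=\lceil B\xi^2\rceil$, where $B\ge8e$ is a constant. It has real coefficients, and
$$|F(x)-H(x)|\le C(2e|x|^2/\ell)^{\ell/2}\qquad(|x|\le\xi).$$
For large $k$, it follows that $|H(x_*)|\ge1/2$ and
$$\operatorname{supp}Q\subset S:=\{x\in B_R:|H(x)|\le\epsilon\},\qquad\epsilon=C(2eR^2/\ell)^{\ell/2}<1/2 .$$

Bernstein's growth inequality on the first coordinate axis gives $|H(x_*)|\le(3\xi/R)^\ell\sup_{B_R}|H|$. Lemma 4 therefore yields
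$$\frac{|S|}{|B_R|}\le4m\,\frac{3\xi}R\,(2\epsilon)^{1/\ell}\le\frac C{\sqrt B}.$$
Since $P$ has a bounded density, we can fix $B$ so that $P(S)\le1/4$.

A point of $B_R\setminus S$ within distance $b$ of $S$ is within distance $b$ of $\{H^2=\epsilon^2\}\cap B_R$. The polynomial $H^2-\epsilon^2$ is nonzero at $x_*$. By Lemma 5, these points have $P$-mass at most $1/4$ when $b=c/\ell$. Thus at least half the mass of $P$ lies at distance at least $b$ from $\operatorname{supp}Q$, and
$$W_1(Q,P)\ge\frac b2\ge\frac c{\xi^2}\ge\frac{c_P}{\log^2D}.\qquad∎$$
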